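# W2GAN with an Optimal Penalized Discriminator Can Rotate Forever

Claude

*Autonomous unpublished manuscript*

**Abstract.** W2GAN computes an optimal transport map by moving a generator along the gradient of a discriminator. The generator is known to converge to the Monge map when every discriminator is an exact Kantorovich potential. The actual discriminator, however, maximizes a dual objective with a quadratic penalty of weight $\lambda$. We show that the guarantee does not survive this penalty, even with exactly optimal discriminators and with no sampling or parametrization error. Given $d\ge2$ and $\eta>0$, we construct for every sufficiently large $\lambda$ two smooth densities on $\mathbb R^d$, concentrated near the unit circle, whose Monge map is within $\eta$ of the identity in $C^1$. Throughout training, the generated distribution and the discriminator's gradient have errors $O(\lambda^{-1/3})$. Yet, for all learning rates in $(0,1)$ with divergent sum, the generator rotates forever, and its $L^2$ distance from the Monge map reaches $2-O(\lambda^{-1/3})$ infinitely often. These densities depend on $\lambda$. For a fixed pair of absolutely continuous measures, we show that the long-run error can exceed any prescribed vanishing rate along a sequence $\lambda_k\to\infty$.

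## 1 Introduction

Given a source distribution $P_z$ and a target distribution $P_x$ on $\mathbb R^d$, the quadratic Monge problem asks for a map attaining

$$\inf_{T_\#P_z=P_x}\int\tfrac12|z-T(z)|^2\,dP_z(z).\tag{1}$$

For compactly supported, absolutely continuous measures, the solution is the unique transport map that is the gradient of a convex function [3].

Leygonie, She, Almahairi, Rajeswar and Courville [1] proposed to compute this map with a generative adversarial network, W2GAN. Its generator starts at the identity and repeatedly descends the gradient of a discriminator. If the discriminators are exact Kantorovich potentials, the generator converges to $T$ exponentially fast. They also bound the deviation caused by one step with an inexact discriminator. They suggest that the errors of successive discriminators cancel, and they ask how far the final generator can be from $T$.

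One error is built into the model. The W2GAN discriminator replaces the Kantorovich constraint by a quadratic penalty of weight $\lambda$, so it is biased even when perfectly trained. It is natural to expect the generator to stay near $T$ once $\lambda$ is large. We show that this expectation is false.

Our contributions concern training with optimal penalized discriminators, ideal generator updates, and learning rates in $(0,1)$ with divergent sum.

- For $d\ge2$ and every large $\lambda$, we construct a smooth problem, with Monge map close to the identity, on which the generator rotates forever (Theorem 1). Its distance from $T$ repeatedly comes close to the diameter of the data, although the generated distribution stays close to the target.
- In this example the discriminator errors accumulate at the largest possible rate, up to constants. The first discriminator alone gives $T$ with error $O(\lambda^{-1/3})$, while the generator reaches an error of order one.
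- We show that no rate of consistency in $\lambda$ holds for all fixed pairs of measures, even among compactly supported, absolutely continuous pairs with bi-Lipschitz Monge map (Theorem 2).
- We identify the mechanism. On fine periodic patterns, the discriminator exerts a pairwise force that forms clusters, and a weaker force that can push all the clusters in one direction.

## 2 Related Work

Convergence with exact potentials was proved in [1]. Huang and Malik [2] study the corresponding differential equation and its Euler scheme. Both analyses use unpenalized potentials, and our examples do not contradict them.

The quadratic penalty appears in Blondel *et al.* [4] and Seguy *et al.* [5]. We use the existence and duality theorem of Nutz [6]. González-Sanz and Nutz prove stability of the penalized potentials [9], and convergence of their gradients at the sharp rate $\lambda^{-1/(d+2)}$ for regular marginals [7]. These results concern a single discriminator, whereas we study the composition of many. Korotin *et al.* [14] observe empirically that dual solvers can have inaccurate gradients. Sanjabi *et al.* [10] prove convergence to stationarity for a generator that descends a regularized transport cost. W2GAN uses a different update (Remark 1).

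The classical examples of cycling in GANs [11, 12] rely on a discriminator that lags behind the generator. Farnia and Ozdaglar [13] show that Nash equilibria can fail to exist for restricted generator classes. In our setting the discriminator is always optimal and the generator is unrestricted.

Three ideas behind our construction have precedents. Stéphanovitch and Aamari [15] observe, for a different generative drift, that a spatial gradient need not be a Wasserstein gradient. Travelling patterns are a known signature of non-reciprocal forces [16]. Stable sums of Dirac masses in one-dimensional interaction equations were studied by Fellner and Raoul [17]. We are not aware of an earlier non-convergence result for W2GAN with optimal discriminators.

## 3 Background

**Notation.** We write $W_p$ for the usual Wasserstein distances and $\mathbb T=\mathbb R/\mathbb Z$. Rotations act on the first two coordinates of $\mathbb R^d$, and $\mathrm{Rot}_\Theta$ is the rotation by the angle $\Theta$. An object is *$M$-symmetric* if it is invariant under $\mathrm{Rot}_{2\pi/M}$.

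**The penalized dual problem.** Let $\mu,\nu$ be compactly supported, absolutely continuous probability measures. The W2GAN discriminator maximizes

$$\iint\big[\phi(x)+\psi(y)-\lambda\,h(x,y)_+^2\big]\,d\mu(x)\,d\nu(y),\qquad h(x,y)=\phi(x)+\psi(y)-\tfrac12|x-y|^2.\tag{2}$$

By [6, Theorem 2.2, Remark 2.3 and Lemma 2.5], maximizers exist, are essentially bounded, and all give the same $h_+$ almost everywhere. A pair is a maximizer exactly when

$$\int h(x,y)_+\,d\nu(y)=\frac1{2\lambda},\qquad\int h(x,y)_+\,d\mu(x)=\frac1{2\lambda}\tag{3}$$

for $\mu$-a.e. $x$ and $\nu$-a.e. $y$, respectively. Each equation determines one potential at every point from the other potential. We may therefore choose versions satisfying (3) everywhere, and we call such a pair an *optimal discriminator*.

**The discriminator's gradient.** The following facts are standard; see [8]. All proofs are in the Appendix.

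**Lemma 1.** For an optimal discriminator, $|x|^2/2-\phi$ and $|y|^2/2-\psi$ are convex, $\phi$ is $C^1$, and

$$x-\nabla\phi(x)=b(x):=\frac1{\nu(S_x)}\int_{S_x}y\,d\nu(y),\qquad S_x=\{y:h(x,y)>0\}.\tag{4}$$

On $\operatorname{supp}\mu$, the gradient $\nabla\phi$ does not depend on the optimal discriminator chosen. If $\mu$ and $\nu$ are $M$-symmetric, then $\phi$ and $\psi$ can be chosen $M$-symmetric.

We always make this symmetric choice when it is available.

## 4 Exact Training: Model Description

We combine the objective (2) with the functional update rule of [1].

**Definition 1.** Given learning rates $\alpha_t\in(0,1)$, *exact training* is the sequence

$$G_0=\mathrm{id},\qquad G_{t+1}=G_t-\alpha_t\nabla\phi_t\circ G_t,\tag{5}$$

where $(\phi_t,\psi_t)$ is an optimal discriminator for $\mu_t=(G_t)_\#P_z$ and $P_x$. The elapsed training time is $A_t=\sum_{i<t}\alpha_i$.

The map $\mathrm{id}-\alpha_t\nabla\phi_t$ is the gradient of a strongly convex function, so $\mu_t$ remains absolutely continuous. By Lemma 1, $G_t$ is uniquely determined on $\operatorname{supp}P_z$. Once the data and learning rates are fixed, there are no errors left for an adversary to choose.

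## 5 Losing the Monge Map During Training

We proceed in three steps.

1. We expand the optimal discriminator on the line, for a uniform target and a periodic generated distribution.
2. We show that an almost uniform source can develop into a stable pattern that moves.
3. We wrap this pattern around a circle in $\mathbb R^d$.

### 5.1 The discriminator on a periodic pattern

Identify a probability measure $\mu$ on $\mathbb T$ with a periodic measure on $\mathbb R$ having unit mass per period. Let $u_0$ be the periodic function equal to $(x^2-|x|)/2$ on $[-1,1]$, and set

$$u=u_0*\mu,\qquad p=u',\qquad\text{so that}\quad d\mu=dx-dp.$$

Then $|p|\le1/2$, and $p$ has variation at most $2$ per period. Fix $\vartheta=3/8$ and define

$$V(x)=u_0(x-\vartheta)-u_0(x+\vartheta)=\begin{cases}x/4,&|x|\le3/8,\\ \frac34(\frac12-x),&3/8\le x\le5/8,\end{cases}$$

$$Q(\mu)=\int_0^1p(x)\,p(x+\vartheta)\,\big(p(x)+p(x+\vartheta)\big)\,dx.$$

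The functional $Q$ is translation invariant and changes sign under reflection. It is also $W_1$-Lipschitz, since $\|p_\mu-p_{\mu'}\|_{L^1}\le2W_1(\mu,\mu')$.

The periodic counterpart of (3) is the system

$$\int_{\mathbb R}h(x,y)_+\,dy=\int_{\mathbb R}h(x,y)_+\,d\mu(x)=\tfrac23\delta^3,\qquad h=\tfrac{\delta^2}2+\phi(x)+\psi(y)-\tfrac12(x-y)^2,\tag{6}$$

required at all points. Here $2\delta$ is approximately the number of periods in a section $S_x$.

**Proposition 1.** There are absolute constants $C_0,\delta_0$ with the following property. Let $\delta\ge\delta_0$ and $\operatorname{dist}(2\delta+\vartheta,\mathbb Z)\le1/\delta$. If continuous periodic functions $\phi,\psi$ solve (6) for some probability measure $\mu$ on $\mathbb T$, then $v=-\phi'$ is continuous and

$$\Big\|v-\frac{V*\mu}{4\delta}\Big\|_\infty\le\frac{C_0}{\delta^2},\qquad\Big|\int_{\mathbb T}v\,d\mu-\frac{Q(\mu)}{4\delta^2}\Big|\le\frac{C_0}{\delta^3}.\tag{7}$$

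Since $V$ is odd, the leading force has mean zero under $\mu$. It shapes the pattern, while $Q$ determines its net motion.

### 5.2 A pattern that moves

The leading force defines the flow

$$\partial_t\mu_t+\partial_x\big(\mu_t\,(V*\mu_t)\big)=0\quad\text{on }\mathbb T.\tag{8}$$

Because $V$ is Lipschitz, this equation has unique solutions in both time directions. They depend continuously on their data in $W_1$, uniformly on bounded time intervals [18].

We look for a stable equilibrium with $Q\ne0$. Let $\bar m=(\frac15,\dots,\frac15)$.

**Proposition 2.** For each probability vector $m=(m_0,\dots,m_4)$ near $\bar m$, equation (8) has a stationary measure $\mu^m$ with masses $m_j$ at points $x_j(m)$. The points depend analytically on $m$, with $x_0=0$ and $x_j(\bar m)=j/5$. The function $m\mapsto Q(\mu^m)$ is analytic and not identically zero near $\bar m$.

Such an equilibrium can be reached from an almost uniform source.

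**Proposition 3.** For every $\eta\in(0,1)$ there are a probability density $\rho$ with $\|\rho-1\|_\infty\le\eta$ and a vector $m$, as close to $\bar m$ as desired, with the following properties. We have $Q(\mu^m)\ne0$, and the solution of (8) from $\rho$ approaches the set of translates of $\mu^m$ in $W_1$.

Small perturbations of the force cannot destroy the pattern, even over infinite time.

**Proposition 4.** For every $\eta\in(0,1)$ there are a smooth probability density $\rho$ with $\|\rho-1\|_\infty\le\eta$ and constants $\varepsilon,q_0,K_0>0$ such that the following holds. Let $X_t$ be bounded real random variables whose laws modulo $1$ are $\bar\mu_t$. Suppose that $W_1(\bar\mu_0,\rho)\le\varepsilon$ and

$$X_{t+1}=X_t+\tau_t\big(V*\bar\mu_t(X_t)+\zeta_t\big),\qquad0\le\tau_t\le\varepsilon,\quad|\zeta_t|\le\varepsilon,\tag{9}$$

with deterministic steps $\tau_t$. Then:

- (a) $Q(\bar\mu_t)\ge q_0$ whenever $\sum_{i<t}\tau_i\ge K_0$;
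- (b) $|X_t-X_0-\mathbb E(X_t-X_0)|\le K_0$ almost surely, for every $t$.

By (a) and (7), the mean moves steadily. By (b), all the mass follows it.

### 5.3 Rotation in Euclidean space

For a large integer $M$, put $R=M/2\pi$ and $\omega=M^{-1/2}$. Write points of $\mathbb R^d=\mathbb C\times\mathbb R^{d-2}$ as $((R+n)e^{is/R},x'')$. Given $K\ge1$, define the tubes

$$\mathcal N=\{|n|\le\omega,\ |x''|\le\omega\},\qquad\mathcal N^+=\{-\omega\le n\le K,\ |x''|\le\omega\}.$$

The larger tube, and the exceptional mass $1/M$ below, are needed only for Theorem 2.

**Proposition 5.** Fix $K\ge1$ and $\delta\ge\delta_0$ with $2\delta+\vartheta\in\mathbb Z$. The following holds for all large $M$, with penalty weight $\Lambda=3M/(4\delta^3)$. Let $\mu,\nu$ be absolutely continuous probability measures on $\mathcal N^+$ such that:

- $\nu$ is rotation invariant and $\nu(|n|\le\omega/2)\ge1-1/M$;
- $\mu$ is $M$-symmetric and $\mu\ge(1-1/M)\mu'$ for a probability measure $\mu'$ on $\mathcal N$.

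Let $\bar\mu$ be the law of $s$ modulo $1$ under $\mu'$. For every $\alpha\in(0,1)$, the map $\mathrm{id}-\alpha\nabla\phi$ sends each of $\mathcal N,\mathcal N^+$ into itself. It changes the $s$-coordinate of $x\in\mathcal N$ by $\alpha w(x)$, where

$$\Big|w(x)-\frac{V*\bar\mu(s)}{4\delta}\Big|\le\frac{2C_0}{\delta^2},\qquad\Big|\int w\,d\mu'-\frac{Q(\bar\mu)}{4\delta^2}\Big|\le\frac{2C_0}{\delta^3}.\tag{10}$$

Combining Propositions 4 and 5 gives the main result.

**Theorem 1.** Let $d\ge2$ and $\eta>0$. There is a constant $C$ such that, for every sufficiently large $\lambda$, there exist $P_z,P_x$ with the following properties. Both have $C^\infty$ densities supported within $C\lambda^{-1/3}$ of the unit circle. Their Monge map extends to a smooth diffeomorphism $T$ with $\|T-\mathrm{id}\|_{C^1}\le\eta$. For all learning rates $\alpha_t\in(0,1)$ and all $t$, exact training satisfies:

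(i) With $T_t$ the Monge map from $\mu_t$ to $P_x$,

$$W_\infty(\mu_t,P_x)+\|(\mathrm{id}-\nabla\phi_t)-T_t\|_{L^\infty(\mu_t)}\le C\lambda^{-1/3}.$$

(ii) We have $\|G_t-\mathrm{Rot}_{\Theta_t}\circ T\|_{L^\infty(P_z)}\le C\lambda^{-1/3}$ for angles satisfying

$$\Theta_0=0,\qquad|\Theta_{t+1}-\Theta_t|\le C\alpha_t\lambda^{-1/3},\qquad\Theta_t\ge\lambda^{-1/3}\,(A_t/C-C).\tag{11}$$

In particular, if $\sum_t\alpha_t=\infty$, then $G_t$ has no limit in $L^2(P_z)$, and

$$\limsup_{t\to\infty}\|G_t-T\|_{L^2(P_z)}=2-O(\lambda^{-1/3}).$$

The constant $2$ is the diameter of the circle, so no generator that stays near the data can do worse. The speed of failure is also maximal. For a suitable constant $C'$ and $C'\le A_t\le\lambda^{1/3}/C'$, part (ii) gives

$$\|G_t-T\|_{L^2(P_z)}\asymp A_t\lambda^{-1/3}.$$

This is the order of the sum of the one-step error bounds in (i). The restriction $d\ge2$ is needed for this kind of failure: on the real line, $G_t$ is increasing and hence is always the Monge map onto $\mu_t$.

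Nesting such examples removes the dependence of the data on $\lambda$, at the price of a smaller $L^2$ error.

**Theorem 2.** Let $d\ge2$ and $\eta>0$, and let $\gamma(\lambda)\to0$ as $\lambda\to\infty$. There exist compactly supported, absolutely continuous $P_z,P_x$, with $T-\mathrm{id}$ being $\eta$-Lipschitz, and weights $\lambda_k\to\infty$ with the following property. For each $\lambda_k$ and all learning rates in $(0,1)$ with divergent sum, exact training has no limit in $L^2(P_z)$, and

$$\limsup_{t\to\infty}\|G_t-T\|_{L^\infty(P_z)}\ge1,\qquad\limsup_{t\to\infty}\|G_t-T\|_{L^2(P_z)}\ge\gamma(\lambda_k).$$

The motion is not caused by curvature or by the thinness of the tubes.

**Proposition 6.** Consider exact training on $\mathbb T$, with half the squared geodesic distance as cost and with the uniform target. For every $\eta>0$ and all large $\lambda$, there is a smooth source density within $\eta$ of $1$ in $L^\infty$ such that the lifted generator satisfies $G_t(z)=z+\Theta_t+O(\lambda^{-1/3})$, with $\Theta_t$ as in (11).

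**Remark 1.** The W2GAN generator differentiates only the term $\phi$ in (2). Differentiating the penalty as well would give the velocity $2\lambda\int(y-x)h_+\,d\nu(y)$. In the periodic problem this velocity has mean zero, by the identity $(y-x)h_+=\psi'(y)h_+-\partial_y(h_+^2/2)$ and (6). Keeping the penalty in the generator's loss therefore removes the mean drift in Proposition 6.

## 6 Conclusion

The convergence theorem for W2GAN cannot be extended from exact Kantorovich potentials to the maximizers of the model's own objective. Even with ideal updates, the long-run error does not tend to zero uniformly over problems whose Monge map is $C^1$-close to the identity. An accurate generated distribution and accurate discriminators at every step do not certify the learned map.

## A Appendix

### A.1 Remaining questions

Our examples use exact rotational symmetry, and their constants are large. We do not show that the rotation is generic, or that it persists under sampling noise, neural parametrizations, or the optional extra penalties in the appendix of [1]. We also leave open whether one fixed pair of measures can have long-run $L^2$ error bounded away from zero as $\lambda\to\infty$.

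### A.2 Basic properties of the discriminator

**Proof of Lemma 1.** Put $f=|x|^2/2-\phi$ and $g=|y|^2/2-\psi$. By (3), the epigraph of $f$ is the sublevel set $\{F\le1/(2\lambda)\}$ of the convex function

$$F(x,\tau)=\int(\langle x,y\rangle-g(y)-\tau)_+\,d\nu(y).$$

Thus $f$ is convex, and so is $g$ by the same argument. A concave function that is positive somewhere has a Lebesgue-null zero set. Hence $F$ is $C^1$ where it is positive, and the implicit function theorem gives (4).

By continuity, $h_+$ is unique on $\operatorname{supp}\mu\times\operatorname{supp}\nu$. It therefore determines (4) on $\operatorname{supp}\mu$. For the last claim, average a maximizer over the rotation group. The average is a maximizer by concavity, and its version defined everywhere by (3) is symmetric. ∎

**Lemma 2.** Let $\mu,\nu$ be $M$-symmetric and supported in a compact $M$-symmetric set $\mathcal U$. Suppose that any two points of $\mathcal U$ can be brought within distance $\ell$ by applying a power of $\mathrm{Rot}_{2\pi/M}$ to one of them. Define $D>0$ by $D^2/2=\max_{\mathcal U}\phi+\max_{\mathcal U}\psi$. Then

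$$D\le6\ell+\sqrt{M/\lambda}.$$

On $\mathcal U$, both potentials have modulus of continuity $r\mapsto Dr+r^2/2$. Moreover, for $x,y\in\mathcal U$, the inequality $h(x,y)>0$ implies $|x-y|<D$.

*Proof.* The last claim follows from the definition of $D$. For $x,\tilde x\in\mathcal U$ at distance $r$ and $y\in S_x\cap\mathcal U$, it gives

$$h(\tilde x,y)-h(x,y)\ge\phi(\tilde x)-\phi(x)-Dr-r^2/2.$$

The right side cannot be positive, because (3) holds at both $x$ and $\tilde x$. The same argument applies to $\psi$. By symmetry, each potential has oscillation at most $D\ell+\ell^2/2$ on $\mathcal U$.

For $x\in\mathcal U$, the $M$ rotations of the closed ball $B(x,\ell)$ cover $\mathcal U$, so $\nu(B(x,\ell))\ge1/M$. Equation (3) then gives $\min_{\mathcal U}\phi+\min_{\mathcal U}\psi\le\ell^2/2+M/(2\lambda)$. Consequently $D^2\le4D\ell+3\ell^2+M/\lambda$, which implies the bound. ∎

### A.3 Proof of Proposition 1

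All implied constants are absolute. Integrals without limits are over one period.

**The sections.** The convexity argument of Lemma 1 applies to (6). At points of differentiability it gives $0=\phi(x\pm1)-\phi(x)\le\pm\phi'(x)+1/2$. Thus $\phi$, and likewise $\psi$, is $\frac12$-Lipschitz.

Normalize $\phi(0)=0$. Since $\int_{\mathbb R}\frac12(\delta^2-y^2)_+\,dy=\frac23\delta^3$, the function $\psi$ vanishes somewhere. Hence $|\phi|,|\psi|\le1/4$.

The function $h$ is concave in each variable, so its sections are intervals $(y_-(x),y_+(x))$ and $(x_-(y),x_+(y))$. Their endpoints solve

$$|x-y|=\sqrt{\delta^2+2\phi(x)+2\psi(y)}.\tag{12}$$

The right side is $O(1/\delta)$-Lipschitz. The endpoint maps are therefore increasing and bi-Lipschitz, and $x_\pm$ is the inverse of $y_\mp$. As in (4), $x+v(x)$ is the midpoint of the section of $x$. Using (12),

$$v(x)=\frac{y_++y_-}2-x=\frac{\psi(y_+)-\psi(y_-)}{y_+-y_-}=\frac{\psi(x+\delta)-\psi(x-\delta)}{2\delta}+O(\delta^{-2}).\tag{13}$$

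In particular $\phi,\phi'=O(1/\delta)$. Expanding and differentiating (12) now gives

$$x_\pm=y\pm\Big(\delta+\frac\psi\delta\Big)+O(\delta^{-2}),\qquad x_\pm'=1\pm\frac{\psi'}\delta+O(\delta^{-2})\quad\text{a.e.}\tag{14}$$

**The leading force.** In the rest of this proof, $f_\pm$ means $f\circ x_\pm$ for a periodic function $f$. Set

$$\Sigma=p_++p_-,\qquad\Delta=p_+-p_-,\qquad U=(u+\phi)_+-(u+\phi)_-.$$

Differentiating the $\mu$-integral in (6) gives $\mu((x_-,x_+))\,\psi'=\int_{x_-}^{x_+}(y-x)\,d\mu$ for a.e. $y$. Substitute $d\mu=dx-dp$, integrate by parts, and use (12) to obtain

$$(x_+-x_--\Delta)\psi'=(x_+-y)p_++(y-x_-)p_--U.$$

This first shows that $2\psi'=\Sigma+O(1/\delta)$. When we insert (14), the terms containing $\psi/\delta$ therefore cancel up to $O(\delta^{-2})$, leaving

$$2\delta\psi'=\delta\Sigma+\Delta\psi'-U+O(\delta^{-2}).\tag{15}$$

Since $(u_++u_-)'=\Sigma+O(1/\delta)$, we also have

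$$2\psi=u_++u_-+\text{const}+O(1/\delta).\tag{16}$$

Now $u_\pm=u(y\pm\delta)+O(1/\delta)$, so (13) and (16) give

$$v(x)=\frac{u(x+2\delta)-u(x-2\delta)}{4\delta}+O(\delta^{-2}).$$

As $2\delta=-\vartheta+O(1/\delta)$ modulo $1$, this is the first estimate in (7).

**The mean force.** We have $\int v\,dx=\int p\,dx=0$. Integration by parts and a change of variables give

$$\int v\,d\mu=\int v'p\,dx=\tfrac12\int(y_+'+y_-')\,p\,dx=\tfrac12\int\Sigma\,dy.\tag{17}$$

For every bounded periodic $f$, we have $\int f_+x_+'=\int f_-x_-'$. By (14),

$$\int(f_+-f_-)=-\frac1\delta\int(f_++f_-)\psi'+O(\|f\|_\infty\delta^{-2}).$$

Apply this first to $f=u+\phi$, using (16) and $\int\psi\psi'=\int\psi'=0$. Then apply it to $f=p^2$. The results are

$$\int U=O(\delta^{-2}),\qquad\int\Delta\Sigma=-\frac1{2\delta}\int(p_+^2+p_-^2)\Sigma+O(\delta^{-2}).$$

In addition, $U'=\Delta+O(1/\delta)$, so $\int\Delta U=O(1/\delta)$. Equation (15) implies

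$$\psi'=\frac\Sigma2+\frac{\Delta\Sigma}{4\delta}-\frac U{2\delta}+O(\delta^{-2}).$$

Integrating (15) and substituting these relations yields

$$\delta\int\Sigma=-\int\Delta\psi'+O(\delta^{-2})=\frac1{4\delta}\int(p_+^2+p_-^2-\Delta^2)\Sigma+O(\delta^{-2})=\frac1{2\delta}\int p_+p_-\Sigma+O(\delta^{-2}).$$

Finally, $p$ has bounded variation, so $\|p_\pm-p(\cdot\pm\delta)\|_{L^1}=O(1/\delta)$. Hence $\int p_+p_-\Sigma=Q(\mu)+O(1/\delta)$, and (17) completes the proof. ∎

### A.4 The five-cluster equilibria

For $0\le j,k\le4$, let $a_{jk}=-V'((j-k)/5)$. Thus $a_{jk}=-1/4$ if $j-k\equiv0,\pm1\pmod5$, and $a_{jk}=3/4$ otherwise. The function $V$ is affine within distance $1/40$ of each multiple of $1/5$. Define

$$(L_m\xi)_j=\sum_km_ka_{jk}(\xi_j-\xi_k),\qquad g_j=\sum_km_ka_{jk}.$$

For positive $m$, the matrix $L_m$ is self-adjoint in $\ell^2(m)$ and annihilates constants. At $\bar m$ it is circulant, with eigenvalue $0$ once and each of $(5\pm2\sqrt5)/20$ twice. Also $g_j=3/20$ at $\bar m$. For $m$ near $\bar m$, the four nonzero eigenvalues and all the $g_j$ therefore lie in $(1/40,1)$.

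**Proof of Proposition 2.** Write $x_j=j/5+\xi_j$ with $\xi_0=0$. For small $\xi$, stationarity means

$$(L_m\xi)_j=\sum_km_kV\big((j-k)/5\big),\qquad j=1,\dots,4.\tag{18}$$

The equation for $j=0$ follows from these because $V$ is odd. The system is nonsingular at $\bar m$, where its solution is $\xi=0$. It defines $x(m)$ as a rational function on the hyperplane $\sum m_j=1$.

Put $H(x)=u_0(x+\vartheta)+u_0(x-\vartheta)$, which equals $x^2+\vartheta^2-\max(|x|,\vartheta)$ for $|x|\le5/8$. Then $Q=\int p^2(H*\mu)'$ and $\int p\,(H*\mu)=0$. For an atomic measure, $p$ has slope $1$ between the atoms. At $x_j$ it jumps from $e_j+m_j/2$ to $e_j-m_j/2$, where $e_j=\sum_{k\ne j}m_ku_0'(x_j-x_k)$. Integration by parts gives

$$Q=2\sum_jm_je_jH_j,\qquad H_j=\sum_km_kH(x_j-x_k).\tag{19}$$

For $j\ne k$, replace $u_0'$ and $H$ in (19) by the polynomials that represent them near $(j-k)/5$, and substitute $x(m)$. This defines a rational function $q(m)$ equal to $Q(\mu^m)$ near $\bar m$. It suffices to find one regular point at which $q\ne0$.

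Take $m=(\frac14,\frac14,\frac12,0,0)$. The matrix of (18) is block triangular, with diagonal blocks

$$\begin{pmatrix}-3/16&1/8\\1/16&1/8\end{pmatrix},\qquad\tfrac14,\qquad\tfrac12.$$

Its determinant is $-1/256$, so this is a regular point.

We claim that the solution has $(x_0,x_1,x_2)=(0,\frac6{16},\frac9{16})$. The differences $\frac6{16},\frac3{16}$ lie in $(0,\frac38]$, and $\frac9{16}$ lies in $[\frac38,\frac58]$. All the polynomial pieces in use for these three atoms are therefore valid. The forces on these atoms vanish because

$$V(\tfrac6{16})=\tfrac6{64},\qquad V(\tfrac3{16})=\tfrac3{64},\qquad V(\tfrac9{16})=-\tfrac3{64}.$$

This proves the claim. The two massless atoms do not enter (19). We compute $(e_0,e_1,e_2)=(0,\frac18,-\frac1{16})$ and

$$H_1-H_2=\tfrac14\big(H(\tfrac6{16})-H(\tfrac9{16})\big)+\tfrac14\big(H(\tfrac3{16})-H(0)\big)=\tfrac14\cdot\tfrac3{256}+\tfrac14\cdot\tfrac9{256}=\tfrac3{256}.$$

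Thus $q(m)=\frac1{16}(H_1-H_2)=3/4096\ne0$. ∎

From now on, $m$ is close enough to $\bar m$ that the spectral bounds above hold and $|x_j(m)-j/5|\le1/200$.

To express stability, consider five disjoint sets $\Omega_j$ of positive probability and a bounded function $f$ on their union. Let $\xi_j$ be its mean on $\Omega_j$, and put $\langle f\rangle=\sum m_j\xi_j$. Define

$$\mathcal L_mf=\sum_km_ka_{jk}(f-\xi_k)\ \text{ on }\Omega_j,\qquad[f]=\max_j\sup_{\Omega_j}|f-\xi_j|+\big\|\xi-\langle f\rangle\big\|_{\ell^2(m)}.$$

The seminorm $[f]$ is equivalent to the oscillation of $f$, with absolute constants.

**Lemma 3.** We have $\langle\mathcal L_mf\rangle=0$ and $[f-\tau\mathcal L_mf]\le(1-\tau/40)[f]$ for $0\le\tau\le1$. Consequently $[e^{-t\mathcal L_m}f]\le e^{-t/40}[f]$ for $t\ge0$.

*Proof.* On $\Omega_j$, we have $\mathcal L_mf=g_j(f-\xi_j)+(L_m\xi)_j$. Apply the spectral bounds to the two terms. ∎

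### A.5 Proof of Proposition 3

We first form five equal clusters, and then perturb their masses. For an atomless measure $\mu$, the field $v=V*\mu$ satisfies

$$v'(x)=\mu([x-\vartheta,x+\vartheta])-3/4.\tag{20}$$

**Step 1: symmetric collapse.** Start (8) from $\rho_0=1+\frac\eta2\cos(10\pi x)$. The density $\rho_t$ stays continuous, even and $\frac15$-periodic. Since $\vartheta=\frac25-\frac1{40}$, for $0<x<\frac1{10}$ we have

$$v_t(x)=u_t(x+\tfrac1{40})-u_t(x-\tfrac1{40})=\int_{x^-}^{x^+}p_t,\qquad x^\pm=\operatorname{dist}(x\pm\tfrac1{40},\tfrac15\mathbb Z),$$

where $0\le x^-<x^+\le\frac1{10}$. On this interval, $p_t(x)=x-\mu_t([0,x])$, so $\partial_tp_t=\rho_tv_t$. Also $p_0<0$ on $(0,\frac1{10})$.

Let $B(t)$ be the maximum of $\max(p_t,0)$ over $[0,\frac1{10}]$. On bounded time intervals, the preceding identities give $B(t)\le C\int_0^tB$, so $B=0$. It follows that $v_t\le0$ on $(0,\frac1{10})$, that $p_t$ is nonincreasing in time there, and hence that $v_t\le v_0<0$ there. Every point of this interval converges to $0$. By symmetry, $\mu_t\to\mu^{\bar m}$.

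**Step 2: flows near the limit.** Let $I_j=j/5+[-\frac1{100},\frac1{100}]$ and $J_j=I_j+\frac1{10}$, with unions $I$ and $J$. The window in (20) contains three atoms of $\mu^{\bar m}$ when $x\in I$, and four when $x\in J$. In both cases its endpoints stay away from the atoms. Moreover, $V*\mu^{\bar m}<0$ on $(0,\frac1{10})$.

There is thus a $W_1$-ball $\mathcal G$ around $\mu^{\bar m}$ in which every atomless measure has the following properties:

- $v'\le-1/10$ on $I$, and $v'\ge1/40$ on $J$;
- on the remaining intervals, $v$ points toward the adjacent $I_j$, with speed uniformly bounded below.

Let $\Phi_{s,t}$ be the flow of a solution that stays in $\mathcal G$. Each $I_j$ is forward invariant, and every trajectory spends a bounded time outside $I\cup J$. Therefore

$$0<\Phi_{s,t}'\le e^{-(t-s)/10}\ \text{ on }I,\qquad\Phi_{s,t}'(x)\ge C^{-1}e^{(t-s)/40}\ \text{ if }\Phi_{s,t}(x)\notin I.\tag{21}$$

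In particular, densities outside $I$ decay uniformly to zero.

Fix a small $\beta>0$. Choose a time $t_0$ after which the symmetric solution stays in the concentric ball of half the radius of $\mathcal G$, and at which its density $\sigma$ is at most $\beta$ outside $I$. We restart the clock at $t_0$. Constants in Steps 3 and 4 are independent of $\beta$ and $t_0$.

**Step 3: perturbing the masses.** Consider the lowest nonzero Taylor term of $Q(\mu^m)$ at $\bar m$. It provides a unit vector $\theta$ with $\sum\theta_j=0$ such that

$$Q(\mu^{\bar m+\kappa\theta'})\ne0\tag{22}$$

for all small $\kappa>0$ and all zero-sum $\theta'$ in a fixed neighborhood of $\theta$. Set

$$\tilde\sigma=\sigma\Big(1+\kappa\sum_j\theta_j\mathbf 1_{I_j}/\sigma(I_j)\Big).$$

Denote the solutions from $\sigma,\tilde\sigma$ by $\mu_t,\tilde\mu_t$, and their lifted flows by $\Phi_t,\tilde\Phi_t$. Put

$$f_t=\tilde\Phi_t-\Phi_t,\qquad E(t)=\kappa+\sup_{s\le t}\Big(\sup_I|f_s|+\int_{I^c}|f_s|\,\sigma\Big).$$

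Both $W_1(\mu_t,\tilde\mu_t)$ and $\|v_t-\tilde v_t\|_\infty$ are $O(E(t))$. We show that $E=O(\kappa)$ as long as $\tilde\mu_t$ stays in $\mathcal G$.

Differentiating $\Phi_{s,t}\circ\tilde\Phi_s$ in $s$ gives

$$f_t=\int_0^t\big(\Phi_{s,t}'\cdot(\tilde v_s-v_s)\big)\circ\tilde\Phi_s\,ds.$$

The image of $\sigma\mathbf 1_{I^c}$ under $\tilde\Phi_s$ has mass at most $\beta$. By (21), its density outside $I$ is at most $C\beta e^{-s/40}$. Using (21) again and $\int_{\mathbb T}\Phi_{s,t}'=1$, we obtain

$$\int_{I^c}|f_t|\,\sigma\le C\beta E(t)\int_0^t\big(e^{-(t-s)/10}+e^{-s/40}\big)\,ds\le C\beta E(t).\tag{23}$$

Interactions between points starting in $I$ remain affine. Taking $\Omega_j=I_j$ with the measure $\sigma$, we have on $I$

$$\partial_tf_t=-\sigma(I)\,\mathcal L_{\bar m}f_t+O(\kappa+\beta E(t)).$$

Since $f_0=0$, Lemma 3 gives $[f_t]=O(\kappa+\beta E(t))$.

Both flows have zero mean displacement, because $V$ is odd. Hence

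$$\int f_t\,\sigma=\int(\tilde\Phi_t-\mathrm{id})(\sigma-\tilde\sigma)=O(\kappa).$$

Here we used that $\sigma-\tilde\sigma$ is supported in $I$, where displacements are bounded. Together with (23), these estimates give $E\le C(\kappa+\beta E)$. For small $\beta$, we conclude that $E=O(\kappa)$. For small $\kappa$, the perturbed solution therefore never leaves $\mathcal G$, and the bound holds for all times.

**Step 4: the limiting masses.** The symmetric velocity vanishes at the center of each $J_j$, so $\tilde v_t=O(\kappa)$ there. Since $\tilde v_t'\ge1/40$ on $J$, points farther than $C\kappa$ from these centers enter the interval $I_j$ on their own side. The remaining points have mass $O(\beta\kappa)$. Thus the monotone limits $m_j=\lim_t\tilde\mu_t(I_j)$ satisfy

$$m_j=\tfrac15+\kappa\big(\theta_j+O(\beta)\big).$$

They sum to $1$ by (21). Choosing first $\beta$ and then $\kappa$ small, we obtain $Q(\mu^m)\ne0$ from (22).

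To prove convergence, restart at a late time $t_1$. Put $f_t=\tilde\Phi_{t_1,t}-x_j(m)$ on $I_j$, with means taken under $\tilde\mu_{t_1}$. Then $\partial_tf_t=-\mathcal L_mf_t+O(\tilde\mu_{t_1}(I^c))$. By Lemma 3, the distance from $\tilde\mu_t$ to the translates of $\mu^m$ has upper limit $O(\tilde\mu_{t_1}(I^c))$. This tends to zero as $t_1\to\infty$.

**Step 5: returning to the initial time.** Run (8) backward from $\tilde\sigma$ for time $t_0$, and call the resulting density $\rho$. As $\kappa\to0$, we have $\tilde\sigma\to\sigma$ uniformly, and the backward solutions converge in $W_1$ uniformly in time. The symmetric solution has bounded density on this time interval, so (20) shows that the velocity fields converge in $C^1$. The flows then converge in $C^1$ as well. Since $\sigma$ is continuous, the change-of-variables formula gives $\rho\to\rho_0$ uniformly. Hence $\|\rho-1\|_\infty\le\eta$ for small $\kappa$. ∎

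### A.6 Proof of Proposition 4

Take the density and the vector $m$ from Proposition 3, and fix a small $\beta>0$. At some time $t_*$, its solution of (8) is within $\beta^2/2$ of a translate of $\mu^m$, say by $c$. Let $\rho$ be a mollification of that density. It still satisfies $\|\rho-1\|_\infty\le\eta$.

Since $V$ is Lipschitz, Gronwall's inequality compares (9) with (8) up to time $t_*+1$. Take the mollification scale and $\varepsilon\le\beta$ small enough. At the first index $t_1$ with $\sum_{i<t_1}\tau_i\ge t_*$, the law $\bar\mu_{t_1}$ is then within $\beta^2$ of the same translate.

Let $\Omega_j$ be the event that $|X_{t_1}-x_j-c-N|\le\beta$ for some integer $N$. Then $\mathbb P(\Omega_j)=m_j+O(\beta)$. On $\Omega_j$, put $f_t=X_t-x_j-N$, and let $c_t=\langle f_t\rangle$. While the oscillation of $f_t$ is at most $1/100$, interactions within and between the clusters are affine, so

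$$f_{t+1}=f_t-\tau_t\mathcal L_mf_t+O(\tau_t\beta).$$

For small $\beta$, Lemma 3 and induction give $[f_t]=O(\beta)$ and $c_{t+1}-c_t=O(\tau_t\beta)$ for all $t\ge t_1$. Thus $\bar\mu_t$ stays within $O(\beta)$ of the translate of $\mu^m$ by $c_t$. If $\beta$ is small, $Q(\bar\mu_t)$ has the sign of $Q(\mu^m)$ and at least half its magnitude. Reflecting $\rho$ if necessary proves (a).

Part (b) is unaffected by reflection. On the whole probability space, $Z_t=X_t-c_t$ satisfies

$$Z_{t+1}=Z_t+\tau_t\big(V*\mu^m(Z_t)+O(\beta)\big),\qquad t\ge t_1.$$

For $|z|\le1/100$, we have $V*\mu^m(z)=-g_0z$. When $\beta$ is small, $Z_t$ therefore cannot cross an integer translate of $[\frac1{200},\frac1{100}]$ to the right. Nor can it cross an integer translate of $[-\frac1{100},-\frac1{200}]$ to the left. Hence $|Z_t-Z_{t_1}|\le2$.

Before $t_1$, or at all times if $t_1$ is never reached, displacements are at most $t_*+1$. This proves (b). ∎

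### A.7 Proof of Proposition 5

Apply Lemma 2 to $\mathcal N^+$ with $\ell=K+1$. Since $M/\Lambda=\frac43\delta^3$, the number $D$ is bounded independently of $M$. After normalization, the potentials are uniformly bounded and equicontinuous on $\mathcal N^+$. Also $|\nabla\phi|\le D$ there, by (4).

**Invariance of the tubes.** Let $x\in\mathcal N^+$. Since $h\le D^2/2$, equation (3) bounds $M\nu(S_x)$ below by a positive constant. Rotation invariance gives $M\nu(S_x\cap\{|n|>\omega/2\})=O(1/M)$. The $\nu$-mean of $|n|$ over $S_x$ is therefore at most $\omega/2+O(1/M)$.

Let $e_x$ be the radial unit vector at $x$. A point $y\in\mathcal N^+$ within distance $D$ of $x$ satisfies $\langle y,e_x\rangle=R+n(y)+O(1/M)$. For large $M$, the barycenter $b=b(x)$ thus satisfies

$$\langle b,e_x\rangle\ge R-\omega,\qquad n(b)\le\omega,\qquad|b''|\le\omega.\tag{24}$$

These conditions are convex. The point $x$ satisfies them too, with $K$ in place of $\omega$ in the second condition if $x\notin\mathcal N$. Hence $(1-\alpha)x+\alpha b$ lies in the required tube.

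**The velocity.** Suppose that (10) fails along a sequence $M\to\infty$. On the central circle, the potentials are $1$-periodic functions of $s$. Pass to a subsequence on which they converge uniformly, and write the limits as $\phi_\infty$ and $\psi_\infty+\delta^2/2$. We may also assume that $\bar\mu\to\bar\mu_\infty$.

In the coordinates $(s,n,x'')$, the measures $M\nu$ and $M\mu$ converge locally weakly to Lebesgue measure and to $\bar\mu_\infty$, both on the line $n=0,\ x''=0$. The cost converges locally uniformly to the Euclidean cost in these coordinates, and $h_+$ vanishes beyond distance $D$. Passing to the limit in (3) shows that $\phi_\infty,\psi_\infty$ solve (6) for $\bar\mu_\infty$.

Take any points $x_M\in\mathcal N$. By symmetry and a further extraction, we may assume $s(x_M)\to s$. The limiting function $h(s,\cdot)$ has exactly two zeros, so we can pass to the limit in (4). The tangential component of $b(x_M)-x_M$ converges to $v(s)=-\phi_\infty'(s)$. This component differs from $w(x_M)$ by $O(1/M)$, uniformly in $\alpha$.

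Since the points were arbitrary, $\sup_{\mathcal N}|w-v(s)|\to0$. Proposition 1 and the continuity of $Q$ now give (10) for large $M$, a contradiction. ∎

### A.8 Proofs of the main results

We may assume $\eta<1$. Apply Proposition 4 with $\eta/C_1$ in place of $\eta$, where $C_1$ is a large absolute constant. Then fix $\delta>\delta_0$ such that

$$2\delta+\vartheta\in\mathbb Z,\qquad\frac1{4\delta}\le\varepsilon,\qquad\frac{8C_0}\delta\le\varepsilon,\qquad\frac{16C_0}\delta\le q_0,$$

and put $K=8+2\delta^{3/2}$.

**The basic pair.** Choose a smooth periodic function $\chi_0$ of mean zero such that $s\mapsto s+\chi_0'(s)$ is increasing and pushes Lebesgue measure to $\rho$. Then $\|\chi_0\|_{C^2}=O(\eta/C_1)$. Define $\chi$ by multiplying $\chi_0(s)$ by a fixed smooth cutoff in $n$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For large $M$, we have $\|\chi\|_{C^2}=O(\eta/C_1)$.

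Let $\nu'$ have a smooth, rotation-invariant probability density supported in $\mathcal N\cap\{|n|\le\omega/2\}$. Put $\mu_0'=(\mathrm{id}+\nabla\chi)_\#\nu'$. Since $|x|^2/2+\chi$ is strongly convex, the Monge map from $\mu_0'$ to $\nu'$ is $(\mathrm{id}+\nabla\chi)^{-1}$. For large $C_1$, it is within $\eta$ of the identity in $C^1$.

On $\operatorname{supp}\nu'$, the map $\mathrm{id}+\nabla\chi$ changes $n$ by $O(1/M)$ and changes $s$ by $\chi_0'(s)+O(1/M)$. For large $M$, the measure $\mu_0'$ is therefore $M$-symmetric and supported in $\mathcal N$. Its law of $s$ modulo $1$ is within $\varepsilon$ of $\rho$.

**Rotation.** Consider exact training with weight $\Lambda$ from any pair satisfying the hypotheses of Proposition 5 with $\mu'=\mu_0'$. The invariance of the tubes preserves those hypotheses, with $\mu_t'=(G_t)_\#\mu_0'$.

Let $X_t$ be the lifted $s$-coordinate of $G_t(z)$ for $z\sim\mu_0'$. By (10), it satisfies (9) with $\tau_t=\alpha_t/(4\delta)$. Proposition 4(a) and the second estimate in (10) give

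$$\mathbb E(X_{t+1}-X_t)\ge\frac{\alpha_tq_0}{8\delta^2}\qquad\text{once }A_t\ge4\delta K_0.$$

At all times this increment is $O(\alpha_t)$. Set $\Theta_t=\mathbb E(X_t-X_0)/R$. Together with Proposition 4(b), we obtain

$$|\Theta_{t+1}-\Theta_t|\le\frac{C\alpha_t}M,\qquad\Theta_t\ge\frac{A_t/C-C}M,\qquad\|G_t-\mathrm{Rot}_{\Theta_t}\|_{L^\infty(\mu_0')}\le C,\tag{25}$$

with $C$ independent of $M$ and of the learning rates.

**Proof of Theorem 1.** By (3), dilating space by $\ell$ transforms training with weight $\Lambda$ into training with weight $\Lambda/\ell^2$. Given a large $\lambda$, take

$$M=\big\lfloor(16\pi^2\delta^3\lambda/3)^{1/3}\big\rfloor,\qquad\ell=\sqrt{\Lambda/\lambda}.$$

Then $\ell R=1+O(1/M)$ and $\ell\asymp1/M\asymp\lambda^{-1/3}$. Let $P_z,P_x$ be the dilations of $\mu_0',\nu'$. The claims about the supports and $T$ follow from the construction. Part (ii) follows from (25) and $\|T-\mathrm{id}\|_\infty=O(\ell)$.

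For (i), the unique optimal coupling of $\mu_t$ and $P_x$ is invariant under simultaneous rotation by $2\pi/M$. Apply cyclical monotonicity to the orbit of a pair $(x,y)$ in its support. This gives

$$|x-y|\le\min_j|x-\mathrm{Rot}_{2\pi j/M}\,y|\le\ell.$$

Hence $W_\infty(\mu_t,P_x)\le\ell$, and $|T_t-\mathrm{id}|\le\ell$ holds $\mu_t$-almost everywhere. Lemma 2 and (4) give $|\nabla\phi_t|=O(\ell)$ on $\operatorname{supp}\mu_t$. This proves (i).

If $A_t\to\infty$, then $\Theta_t\to\infty$ with increments $O(\lambda^{-1/3})$. Modulo $2\pi$, it comes within $O(\lambda^{-1/3})$ of both $0$ and $\pi$ infinitely often. The final assertions follow. ∎

**Proof of Theorem 2.** We place copies of the basic pair on concentric circles. Start with $r_1=w_1=1$, and define

$$\ell_k=\frac{2\pi r_k}{M_k},\qquad\lambda_k=\frac{3M_k}{4\delta^3w_k\ell_k^2},\qquad r_{k+1}=r_k+(K-1)\ell_k,\qquad w_{k+1}=\frac{w_k}{M_k}.$$

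Choose the integers $M_k$ successively. Each is large enough for the basic construction and for $\gamma(\lambda_k)\le\sqrt{w_k/2}$. For $k\ge2$, require also that

$$M_{k-1}\mid M_k,\qquad\ell_k\le\ell_{k-1}/(2K),\qquad\lambda_k\ge2\lambda_{k-1}.$$

*Ring $k$* is the basic pair for $M_k$, dilated by $\ell_k$ and given mass $w_k-w_{k+1}$. Write $\mathcal N_k,\mathcal N_k^+$ for its dilated tubes. By construction,

$$\mathcal N_{k+1}^+\subset\mathcal N_k^+,\qquad\operatorname{dist}(\mathcal N_k,\mathcal N_{k+1}^+)\ge(K-2)\ell_k.\tag{26}$$

Let $P_z$ and $P_x$ be the sums of the sources and of the targets. They are compactly supported and absolutely continuous. The dilated potentials $\chi_k=\ell_k^2\chi(\cdot/\ell_k)$ have disjoint supports, so $\sum_k\nabla\chi_k$ is $O(\eta/C_1)$-Lipschitz. The Monge map is $T=(\mathrm{id}+\sum_k\nabla\chi_k)^{-1}$, and $T-\mathrm{id}$ is $\eta$-Lipschitz.

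Fix $k$ and train with weight $\lambda_k$. Divide the mass into $k$ blocks: each ring $j<k$ is one block, and all rings $j\ge k$ form the last block. We claim that the blocks evolve independently and stay in $\mathcal N_1,\dots,\mathcal N_{k-1},\mathcal N_k^+$, respectively.

Assume this up to the present step. For each block, normalize its two measures and solve (3) with weight $\lambda_k$ times the mass of the block. For $j<k$, this weight is at least $\lambda_jw_j$. Lemma 2 gives

$$D_j\le(6+2\delta^{3/2})\ell_j=(K-2)\ell_j\quad(j<k),\qquad D_k\le7K\ell_k.$$

If $k\ge2$, the last bound is at most $(K-2)\ell_{k-1}$. By (26), the distance between any two blocks $i,j$ is therefore at least $\max(D_i,D_j)$.

Shift the potentials of block $j$ by opposite constants so that both have maximum $D_j^2/4$ on its tube. Then $h\le0$ between different blocks. The combined potentials solve (3) almost everywhere for the full problem. By uniqueness of $h_+$ and (4), the velocity on each block is the one computed from that block alone.

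The last block has mass $w_k$ and is $M_k$-symmetric. After rescaling, it satisfies the hypotheses of Proposition 5, with ring $k$ as $\mu'$. It therefore stays in $\mathcal N_k^+$. For a block $j<k$, in its own rescaled coordinates, the target lies in $\{|n|\le\omega/2\}$ and $D\le K$. The argument for (24) shows that this block stays in $\mathcal N_j$. This proves the claim.

Estimate (25) now applies to ring $k$. Up to an error $O(\ell_k)$, its points rotate forever around a circle of radius $r_k\ge1$. If $M_1$ is large, then $G_t$ has no limit, and infinitely often $|G_t-T|\ge1$ almost everywhere on this ring. The ring has mass at least $w_k/2\ge\gamma(\lambda_k)^2$, which gives both lower bounds. ∎

**Proof of Proposition 6.** Take $M=\lfloor(4\lambda/3)^{1/3}\delta\rfloor$ and the source density $\rho(Mz)$. Rescale the circle to length $M$.

The duality theorem of [6], the symmetrization in Lemma 1, and the proof of Lemma 2 all apply on the circle, with integer translations in place of rotations. The measures keep full support, so uniqueness of $h_+$ determines $\phi$ up to a constant. The sections have bounded length, independently of $M$.

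For large $M$, the lifted potentials, after subtracting a constant from $\psi$, therefore solve (6) exactly with parameter $\delta'=(3/(4\lambda))^{1/3}M$. As $\lambda\to\infty$, we have $\delta'\to\delta$, so Proposition 1 gives (10) with $w=v$. The derivation of (25) applies unchanged, with translations in place of rotations. Scaling back by $1/M$ completes the proof. ∎
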